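# Smoothing symmetric cone complementarity constraints without convexity: a sharp $\sqrt{\log r}$ bound for Jacobian consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Fukushima proved, under regularity assumptions, that Chen–Mangasarian smoothing of a program with symmetric cone complementarity constraints has C(larke)-stationary accumulation points. Their key step is consistency: limits of the smoothing Jacobians lie in the Clarke Jacobian of the projection. We determine what remains when the scalar smoothing function keeps its slope bounds and asymptotics but need not be convex. On an irreducible cone of rank $r\ge2$, the Clarke Jacobian at the origin must be dilated by a factor of order exactly $\sqrt{\log r}$ to contain all smoothing Jacobians. For perturbations of the CHKS function supported in a fixed interval $[-L,L]$, $L\ge1$, the $C^1$ radius that guarantees consistency has order exactly $1/\sqrt{\log r}$. Some nonconvex functions are nevertheless consistent on every symmetric cone. On nonpolyhedral products of second-order cones, a two-point inequality is necessary and sufficient both for consistency and for the convergence theorem.

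**Keywords:** symmetric cone complementarity constraints; smoothing function; Jacobian consistency; Löwner operator; lower bound

**AMS Subject Classification:** 90C33; 49J52; 47A55

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $J$. A mathematical program with symmetric cone complementarity constraints (MPSCCC) has the form

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\\ & H(x,y)\in K,\quad G(x,y)\in K,\quad \langle H(x,y),G(x,y)\rangle=0,\end{array}\tag{1.1}$$

with $X\subseteq\mathbb R^n$, $y\in J$ and continuously differentiable data. The last line is equivalent to $G=P_K(G-H)$, where $P_K$ is the projection onto $K$.

Yan and Fukushima [21] replace $P_K(z)$ by $\mu\Phi(z/\mu)$. Here $\Phi$ is the Löwner operator of a Chen–Mangasarian function [2], that is, a convex $C^1$ function $\phi$ with

$$\lim_{t\to-\infty}\phi(t)=0,\qquad\lim_{t\to\infty}(\phi(t)-t)=0,\qquad0<\phi'<1.\tag{1.2}$$

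Such a function also satisfies

$$\lim_{t\to-\infty}\phi'(t)=0,\qquad\lim_{t\to\infty}\phi'(t)=1.\tag{1.3}$$

The standard example is the CHKS function $(t+\sqrt{t^2+4})/2$. Lemma 4.5 of [21] says that limits of the smoothing Jacobians belong to the Clarke Jacobian of $P_K$. We call this property *consistency*. Theorem 4.5(b) of [21] deduces that the method has C-stationary accumulation points.

We call any $C^1$ function satisfying (1.2) and (1.3) a *kernel*. On the nonnegative orthant every kernel is consistent, so convexity plays no role there. This paper asks how far convexity can be removed on other cones.

Jacobian consistency at a fixed point was introduced by Chen, Qi and Sun [4]. It was established for second-order cones in [9] and for symmetric cones in [11]. The version with a moving point, used in [21] and here, is surveyed in [3]. The cited results for nonpolyhedral cones concern convex kernels, and we know of no earlier treatment of the nonconvex case.

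Operator theory suggests that dropping convexity might cost only a constant factor. Potapov and Sukochev [15] extended Davies' Schatten norm estimates for the matrix absolute value [6] to all Lipschitz functions, and the best constants have the same order [1]. We show that the cost is nevertheless unbounded, and we find its order.

1. On an irreducible cone of rank $r\ge2$, the smallest dilation of $\partial P_K(0)$ about $I/2$ that contains the Jacobians of all kernels has ratio $\Theta(\sqrt{\log r})$ (Theorem 3.1).
2. For perturbations of the CHKS function supported in a fixed interval $[-L,L]$, $L\ge1$, the $C^1$ radius that guarantees consistency on such a cone is $\Theta(1/\sqrt{\log r})$. Some nonconvex kernels are consistent in all ranks (Theorem 3.2).
3. Under the regularity assumptions of [21], the convergence theorem extends to every consistent kernel. On nonpolyhedral products of second-order cones it extends no further, and we describe these kernels explicitly (Theorems 4.1 and 4.2).

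The lower bounds in items 1 and 2 concern consistency. We do not claim that consistency is necessary for the convergence theorem in ranks above two. Also, C-stationarity is always meant as in [21], with the exact Clarke Jacobian. The weaker inner product condition that bears this name in [7, 10] is a different notion.

Section 2 describes the Clarke Jacobian by threshold matrices. Section 3 proves the bounds, Section 4 treats the algorithm, and Section 5 concludes. Throughout, $\partial$ denotes the Clarke Jacobian, $\mathbb E$ denotes expectation, and $\|\cdot\|_\infty$ is the supremum norm.

## 2 Löwner operators and threshold matrices

We use standard facts from [8]. The algebra $J$ is a direct sum of simple algebras, and $K$ is irreducible when $J$ is simple. Simple algebras of rank two give the second-order cones of dimension at least three. A simple algebra of rank $r\ge4$ consists of the $r\times r$ Hermitian matrices over the reals, complex numbers or quaternions. We write $d\in\{1,2,4\}$ for the real dimension of these scalars.

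We take $\langle a,b\rangle=\operatorname{Tr}(a\circ b)$. Other associative inner products differ by a positive factor on each simple summand, which changes neither $P_K$ nor $\Phi$.

A Jordan frame $c=(c_1,\dots,c_r)$ gives the orthogonal Peirce decomposition $J=\bigoplus_{i\le j}J_{ij}$, with $J_{ii}=\mathbb Rc_i$. For a real symmetric $r\times r$ matrix $S$, let $S[c]$ be the operator that multiplies $J_{ij}$ by $S_{ij}$.

The Löwner operator of $\gamma:\mathbb R\to\mathbb R$ is $\Gamma(\sum\lambda_ic_i)=\sum\gamma(\lambda_i)c_i$. The matrix $\gamma^{[1]}(\lambda)$ has entries $(\gamma(\lambda_i)-\gamma(\lambda_j))/(\lambda_i-\lambda_j)$, read as $\gamma'(\lambda_i)$ when $\lambda_i=\lambda_j$.

**Theorem 2.1** ([20]) *The operator $\Gamma$ is (continuously) differentiable at $z=\sum\lambda_ic_i$ if and only if $\gamma$ is so at every $\lambda_i$. In that case $\Gamma'(z)=\gamma^{[1]}(\lambda)[c]$.*

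It is convenient to center the Jacobians. Put $|z|=2P_K(z)-z$ and

$$\mathcal D=\partial|\cdot|(0)=2\,\partial P_K(0)-I.$$

**Definition 2.1** *Take signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$ and a linear order on $\{1,\dots,r\}$. The associated threshold matrix has as its $(i,j)$ entry the sign of the higher of $i$ and $j$. Let $\mathcal T_r$ be the convex hull of these matrices, and let $\|S\|_{\mathcal T}=\inf\{b>0:S\in b\mathcal T_r\}$.*

The name refers to threshold graphs [13]. The set $\mathcal T_r$ consists of the means of random threshold matrices, and it is symmetric about zero. Passing to a principal submatrix does not increase $\|\cdot\|_{\mathcal T}$. The next lemma recasts the descriptions of $\partial P_K$ in [12, 14].

**Lemma 2.1** *(a) Let $z=\sum\lambda_ic_i$ and $\beta=\{i:\lambda_i=0\}$. Suppose that $S_{ij}=(\lambda_i+\lambda_j)/(|\lambda_i|+|\lambda_j|)$ outside $\beta\times\beta$, and that $S_{\beta\beta}\in\mathcal T_{|\beta|}$. Then $S[c]\in\partial|\cdot|(z)$.*

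*(b) The set $\mathcal D$ is the convex hull of all $S[c]$, where $S$ is a threshold matrix and $c$ is a Jordan frame.*

**Proof:** (a) By convexity, we may assume that $S_{\beta\beta}$ is a threshold matrix. For $i\in\beta$, replace $\lambda_i$ by $\sigma_i\eta^{n_i}$, where $n_i\ge1$ is the position of $i$ counted from the top. The divided difference of the absolute value at nonzero $s,t$ is $(s+t)/(|s|+|t|)$. Hence the Jacobians at the perturbed points tend to $S[c]$ as $\eta\downarrow0$.

(b) One inclusion follows from (a). For the other, let all $\lambda_i$ be nonzero. Give $i$ the sign of $\lambda_i$, and order the indices by $|\lambda_i|E_i$, where the $E_i$ are independent standard exponential variables. Then $i$ is above $j$ with probability $|\lambda_i|/(|\lambda_i|+|\lambda_j|)$. The mean threshold matrix is therefore $|\cdot|^{[1]}(\lambda)$. So every Jacobian of $|\cdot|$ lies in the stated hull, which is closed because the set of frames is compact. □

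**Lemma 2.2** *For $a\in[-1,1]^r$,*

$$\big\|\big(\tfrac{a_i+a_j}2\big)_{ij}\big\|_{\mathcal T}\le1,\qquad\|\operatorname{Diag}a\|_{\mathcal T}\le3,\qquad\|aa^T\|_{\mathcal T}\le6.$$

**Proof:** Order the indices by independent uniform variables $u_i\in[0,1]$. Signs with means $a_i$, independent of the order, give the first matrix. Signs with conditional means $a_i\operatorname{sign}(u_i-\frac12)$ give a matrix with zero diagonal and off-diagonal entries $(a_i+a_j)/4$. Subtracting twice this matrix from the first gives $\operatorname{Diag}a$.

Let $\mathbf 1$ be the all-ones matrix. For each index set $A$, the matrix $S_A=2\cdot1_A1_A^T-\mathbf1$ is a threshold matrix. If $a$ is a sign vector and $A=\{i:a_i=1\}$, then $aa^T=S_A+S_{A^c}+\mathbf1\in3\mathcal T_r$. For general $a$, independent rounding to signs gives $aa^T+\operatorname{Diag}(1-a_i^2)\in3\mathcal T_r$. The second bound now yields the third. □

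## 3 Smoothing functions and their Jacobians

For a kernel $\phi$, put $\psi(t)=2\phi(t)-t$, and let $\Psi$ be its Löwner operator. Then $|\psi'|<1$ and $\Psi'=2\Phi'-I$.

**Definition 3.1** *A kernel is consistent on $K$ if, whenever $z_k\to\bar z$ and $0<\mu_k\to0$, every accumulation point of $\Phi'(z_k/\mu_k)$ lies in $\partial P_K(\bar z)$.*

**Lemma 3.1** *(a) If $\phi$ is consistent on $K$, then $\Psi'(z)\in\mathcal D$ for all $z\in J$.*

*(b) If $\psi^{[1]}(t)\in\mathcal T_r$ for all $t\in\mathbb R^r$, then $\phi$ is consistent on every symmetric cone whose irreducible factors have rank at most $r$.*

**Proof:** For (a), take $z_k=\mu_kz$.

For (b), both $\Phi'$ and $\partial P_K$ split over the factors, so let $J$ be simple. Given a subsequence along which the Jacobians converge, refine it so that the frames of $z_k$, their eigenvalue vectors $\lambda^k$, and the matrices $\psi^{[1]}(\lambda^k/\mu_k)$ converge. By (1.2), the functions $\mu_k\psi(\cdot/\mu_k)$ tend uniformly to $|\cdot|$. By (1.3), their derivatives tend to the sign function, locally uniformly away from zero. The limit matrix thus satisfies the hypotheses of Lemma 2.1(a). □

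If $\phi$ is convex, then $\psi'(t)=\int\operatorname{sign}(t-s)\,d\phi'(s)$. Hence $\psi^{[1]}$ is an average of divided difference matrices of translates of $|\cdot|$, and part (b) recovers Lemma 4.5 of [21].

We now construct an inequality that holds on $\mathcal D$ and that nonconvex kernels can violate. Let $N\ge1$, and let $J$ be simple of rank at least $\max\{4,2^N\}$. For a nonzero idempotent $p$, let $Q(p)z=pzp$. For a linear operator $W$ on $J$, define

$$\Lambda_p(W)=\frac{2\operatorname{tr}(WQ(p))+(d-2)\langle p,Wp\rangle}{d\,(\operatorname{Tr}p)^2},$$

where $\operatorname{tr}$ is the trace of a real linear operator. For every frame $c$,

$$\Lambda_p(S[c])=\sum_{i,j}S_{ij}\,\nu(i)\nu(j),\qquad\nu(i)=\frac{\langle p,c_i\rangle}{\operatorname{Tr}p}.\tag{3.1}$$

To check this, use a basis in which the $c_i$ are the diagonal matrix units. The compression of $Q(p)$ to $J_{ii}$ is $p_{ii}^2$. For $i<j$, its compression to $J_{ij}$ is $a\mapsto p_{ii}p_{jj}a+p_{ij}\bar a\,p_{ij}$, which has real trace $dp_{ii}p_{jj}+(2-d)|p_{ij}|^2$. Hence

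$$2\operatorname{tr}(S[c]Q(p))=\sum_{i,j}S_{ij}\big(dp_{ii}p_{jj}+(2-d)|p_{ij}|^2\big).$$

Since $\langle p,S[c]p\rangle=\sum S_{ij}|p_{ij}|^2$, formula (3.1) follows.

Fix $2^N$ members $e_\omega$ of a Jordan frame, indexed by the words $\omega\in\{0,1\}^N$. For a word $\alpha$ of length $k\le N$, let $p_\alpha$ be the sum of those $e_\omega$ for which $\omega$ begins with $\alpha$. Put

$$\Lambda_k=2^{-k}\sum_{|\alpha|=k}\Lambda_{p_\alpha},\qquad\mathcal V(W)=\sum_{k=1}^N|\Lambda_k(W)-\Lambda_{k-1}(W)|.$$

The trivial bound for the seminorm $\mathcal V$ on $\mathcal D$ is $2N$. We improve it by a monotonicity argument modeled on Daley's result on correlations of monotone Markov chains [5].

**Lemma 3.2** *Every $W\in\mathcal D$ satisfies $\mathcal V(W)\le\sqrt{2N}$.*

**Proof:** By Lemma 2.1(b), it suffices to treat $W=S[c]$ with $S_{ij}=\sigma_{\max(i,j)}$ and an arbitrary frame $c$.

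Draw a pair $(\omega,\iota)$ with probability $2^{-N}\langle e_\omega,c_\iota\rangle$. Let $\nu_k$ be the conditional law of $\iota$ given the first $k$ letters $\alpha$ of $\omega$. Then $\nu_k(i)=\langle p_\alpha,c_i\rangle/\operatorname{Tr}p_\alpha$, and $(\nu_k)$ is a martingale.

For a probability vector $\nu$ with distribution function $F$, put $u_\nu(i)=F(i)+F(i-1)$. For any function $g$ on $\{1,\dots,r\}$, where $r$ is the rank of $J$,

$$\begin{aligned}B(g,\nu)&:=\sum_ig(i)u_\nu(i)\nu(i)=\sum_{i,j}g(\max(i,j))\,\nu(i)\nu(j)\\&=g(r)-\sum_{i<r}\big(g(i+1)-g(i)\big)F(i)^2.\end{aligned}\tag{3.2}$$

Set $U_k=u_{\nu_k}(\iota)$. By (3.1) and (3.2),

$$\Lambda_k(W)=\mathbb E[\sigma_\iota U_k],\qquad\mathbb EU_k=1.$$

For $j\le k$, let $R(j,k)=\mathbb E[U_jU_k]=\mathbb E\,B(u_{\nu_j},\nu_k)$. The function $u_{\nu_j}$ is nondecreasing and is determined by the first $j$ letters. For nondecreasing $g$, (3.2) shows that $B(g,\cdot)$ is concave and that $B(g,\nu)\ge\sum g(i)\nu(i)$. Conditional Jensen's inequality therefore gives

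$$\tfrac43\ge R(j,j)\ge R(j,j+1)\ge\dots\ge R(j,N)\ge1.\tag{3.3}$$

The first inequality holds because $\sum_iu_\nu(i)^2\nu(i)$ is a midpoint sum for $\int_0^14t^2\,dt$, and the integrand is convex.

Put $Y_k=U_k-U_{k-1}$. By (3.3), $\mathbb EY_k^2\le\frac43+\frac43-2=\frac23$. For $j<k$,

$$\mathbb E[Y_jY_k]=\big(R(j,k)-R(j,k-1)\big)-\big(R(j-1,k)-R(j-1,k-1)\big).$$

By (3.3), the absolute values of each bracket sum over $k>j$ to at most $\frac13$. Thus, for any signs $s_k$,

$$\mathbb E\Big(\sum_ks_kY_k\Big)^2\le\tfrac23N+2\cdot\tfrac23N=2N.$$

For suitable signs, $\mathcal V(W)=\mathbb E[\sigma_\iota\sum_ks_kY_k]$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.3** *Let $\phi_0$ be a kernel with $\phi_0'(t_0)=\frac12$. Let $0<a<\varepsilon<1$, $\delta>0$ and $N\ge1$. There is a $C^\infty$ function $\Delta$, supported in $[t_0-\delta,t_0+\delta]$ and with $\|\Delta'\|_\infty\le\varepsilon$, such that $\phi=\phi_0+\Delta/2$ is a kernel with the following property. In every simple algebra of rank at least $\max\{4,2^N\}$, some $z$ satisfies $\mathcal V(\Psi'(z))\ge2aN/3$.*

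**Proof:** We have $\psi=\psi_0+\Delta$ and $\psi_0'(t_0)=0$. Shrink $\delta$ so that $|\psi_0'|<1-\varepsilon$ on the interval. Then every $\Delta$ with the stated support and slope bound gives a kernel.

Fix $b\in(a,\varepsilon)$. For small $\eta>0$, put

$$t_\omega=t_0+\sum_{k=1}^N\omega_k\eta^k,\qquad v_\omega=b\sum_{k=1}^N(-1)^{k-1}\omega_k\eta^k.$$

If $\omega$ and $\omega'$ first differ at position $k$, the slope between $(t_\omega,v_\omega)$ and $(t_{\omega'},v_{\omega'})$ tends to $(-1)^{k-1}b$ as $\eta\downarrow0$. The slopes from these points to $(t_0\pm\delta,0)$ tend to zero. For small $\eta$, all these slopes lie in $(-\varepsilon,\varepsilon)$. Hence there is a smooth $\Delta$ with the required support and slope bound such that

$$\Delta(t_\omega)=v_\omega,\qquad\Delta'(t_\omega)=(-1)^Nb/3.$$

Indeed, on each gap one chooses $\Delta'$ with the prescribed mean and with the prescribed constant values near the ends.

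Let $z=\sum t_\omega e_\omega$, and let $m_k$ be the limit of $\Lambda_k(\Psi'(z))$ as $\eta\downarrow0$. The divided differences of $\psi_0$ at the nodes tend to zero. By (3.1),

$$m_N=(-1)^Nb/3,\qquad m_{k-1}=\tfrac12\big((-1)^{k-1}b+m_k\big).$$

So $m_k=(-1)^kb/3$ for all $k$, and $\mathcal V(\Psi'(z))\to2bN/3$. These quantities do not depend on the algebra, so one small $\eta$ works for all algebras. □

We turn to the upper bound. For $r\ge1$, write

$$N_r=\lfloor\log_2r\rfloor,\qquad C_r=3+2\sqrt{3(N_r+1)}.$$

The proof uses weighted random search trees [18] and the light edge count of Sleator and Tarjan [19].

**Lemma 3.4** *Every $C^1$ function $\gamma$ and every $t\in\mathbb R^r$ satisfy $\|\gamma^{[1]}(t)\|_{\mathcal T}\le C_r\|\gamma'\|_\infty$.*

**Proof:** By scaling, relabeling and continuity, assume that $|\gamma'|\le1$ and $t_1<\dots<t_r$. Lemma 2.2 handles the diagonal at cost $3$, so it remains to treat the off-diagonal part.

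Attach to each gap $[t_l,t_{l+1}]$ an independent exponential clock whose rate is its length. Split $\{1,\dots,r\}$ at the gap that rings first, and continue in both parts. This gives a binary tree with $r$ leaves. Label each internal node $v$ by the mean $a_v\in[-1,1]$ of $\gamma'$ over its gap.

The node $v(i,j)$ separating $i<j$ corresponds to the first gap to ring between $t_i$ and $t_j$. This is gap $l$ with probability $(t_{l+1}-t_l)/(t_j-t_i)$. Therefore

$$\mathbb E\,a_{v(i,j)}=\gamma^{[1]}(t)_{ij}.$$

It suffices to fix the tree and to bound the matrix $M$ with zero diagonal and $M_{ij}=a_{v(i,j)}$.

At each internal node, designate as *light* one child containing at most half of its leaves. Let $A_i$ be the set of nodes whose light child contains $i$. Then $|A_i|\le N_r$. Let $m$ be the odd member of $\{N_r,N_r+1\}$.

Choose mutually independent signs $\theta_v$ and $\alpha_v$, with $\mathbb E\theta_v=0$ and $\mathbb E\alpha_v=a_v$. Order the leaves by putting the light child of $v$ above the other child exactly when $\theta_v=1$. Let $\sigma_i$ be the majority of the signs $\theta_v\alpha_v$, $v\in A_i$, together with $m-|A_i|$ further independent fair signs.

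The products $\theta_v\alpha_v$ are independent fair signs, and they are independent of the $\alpha_v$. Thus $\mathbb E\sigma_i=0$ and

$$\mathbb E[\sigma_i\theta_v]=\begin{cases}q\,a_v,&v\in A_i,\\0,&v\notin A_i,\end{cases}\qquad q=\frac{\mathbb E|Z|}{m},$$

where $Z$ is a sum of $m$ independent fair signs. Since $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$, Hölder's inequality gives $q\ge1/\sqrt{3m}$.

Let $S$ be the resulting threshold matrix. Its mean has zero diagonal. If $v=v(i,j)$ and $i$ lies in the light child, then

$$\mathbb ES_{ij}=\mathbb E\Big[\sigma_i\frac{1+\theta_v}2+\sigma_j\frac{1-\theta_v}2\Big]=\frac{q\,a_v}2.$$

Hence $\|M\|_{\mathcal T}\le2/q\le2\sqrt{3(N_r+1)}$. □

**Theorem 3.1** *Let $K$ be irreducible of rank $r$. Let $\kappa(K)$ be the least $\kappa\ge0$ such that*

$$\Phi'(z)\in\tfrac12I+\kappa\big(\partial P_K(0)-\tfrac12I\big)$$

*for every kernel $\phi$ and every $z\in J$. Then*

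$$\tfrac13\sqrt{2\lfloor\log_2r\rfloor}\ \le\ \kappa(K)\ \le\ 3+2\sqrt{3(\lfloor\log_2r\rfloor+1)}.$$

**Proof:** The inclusion means that $\Psi'(z)\in\kappa\mathcal D$. The upper bound follows from Lemma 3.4 with $\gamma=\psi$ and Lemma 2.1(b).

For $r\ge4$, Lemmas 3.2 and 3.3 give $2aN_r/3\le\kappa(K)\sqrt{2N_r}$ for all $a\in(0,1)$. For $r\le3$, it is enough to know that $\kappa(K)\ge1$. This holds because the elements of $\mathcal D$ are contractions and $\Psi'(te)\to I$ as $t\to\infty$, where $e$ is the unit of $J$. □

To obtain exact consistency, we need room inside $\mathcal T_r$ around the CHKS matrices. From now on $\phi_0$ is the CHKS function, so that $\psi_0(t)=\sqrt{t^2+4}$. For $L\ge1$, put

$$\rho=\psi_0'(2L)=\frac L{\sqrt{L^2+1}},\qquad b_L=\frac{1-\rho}{7L}.$$

**Lemma 3.5** *Let $\Delta\in C^1$ be supported in $[-L,L]$, and suppose that $\|\Delta^{[1]}(t)\|_{\mathcal T}\le b_L$ for all $t\in\mathbb R^r$. Then $\phi=\phi_0+\Delta/2$ is a kernel, and $\psi^{[1]}(t)\in\mathcal T_r$ for all $t\in\mathbb R^r$.*

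**Proof:** The diagonal entries give $\|\Delta'\|_\infty\le b_L<1-\rho$. Hence $\phi$ is a kernel and $\|\Delta\|_\infty\le Lb_L$.

Fix $t$, and put $w_i=\psi_0(t_i)\ge2$ and $S^0=\psi_0^{[1]}(t)$. Then

$$S^0_{ij}=\frac{t_i+t_j}{w_i+w_j}=\frac{w_i\psi_0'(t_i)+w_j\psi_0'(t_j)}{w_i+w_j}.\tag{3.4}$$

Call $i$ *inner* if $|t_i|\le2L$, and *outer* otherwise. We represent $S^0$ by a random threshold matrix and then modify that representation in two ways.

The function $k(s)=2/(1+e^s)$ is convex on $[0,\infty)$, and

$$k(s)=\int_0^\infty(1-s/\ell)_+\,\ell k''(\ell)\,d\ell.$$

As in random binning [16], draw a mesh $\ell$ with density $\ell k''(\ell)$, and partition $\mathbb R$ by a uniformly shifted grid of this mesh. Two points at distance $s$ share a cell with probability $k(s)$.

Fix signs $\beta_j$ for the outer indices, and draw an independent fair sign $\vartheta$. Order all indices first by the cell containing $\log w_i$. Within a cell, put the outer indices with $\vartheta\beta_j=1$ lowest, the inner indices next, and the other outer indices highest. Break the remaining ties by an independent uniform permutation.

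Two indices in one cell are equally likely to come in either order. It follows that $i$ is above $j$ with probability $w_i/(w_i+w_j)$. Choose signs $\sigma_i$ with means $\psi_0'(t_i)$, independently of everything else. By (3.4), the mean threshold matrix is $S^0$.

Let $\mathcal E$ be the event that $\log2$ and $\log\psi_0(2L)$ share a cell. Its probability is

$$\pi_0=\frac4{2+\psi_0(2L)}\ge\frac2{3L}.$$

On $\mathcal E$, all inner indices lie in the cell of $\log2$, and no index lies in a lower cell. An outer index $j$ lies in that cell with probability $\pi_j=4/(2+w_j)$, and this event implies $\mathcal E$.

*First modification.* Take all $\beta_j=1$. On $\mathcal E\cap\{\vartheta=-1\}$, all inner indices are below all outer ones. Changing their signs and relative order on this event affects only the inner block.

The conditional mean $\bar S$ of that block has entries $(\psi_0'(t_i)+\psi_0'(t_j))/2$, so $\|\bar S\|_{\mathcal T}\le\rho$ by Lemma 2.2. For any matrix $T$ on the inner indices with $\|T\|_{\mathcal T}\le1$, we can therefore replace $\bar S$ by $\bar S+(1-\rho)T$. This gives

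$$S^0+\tfrac12\pi_0(1-\rho)\,(T\oplus0)\in\mathcal T_r.\tag{3.5}$$

*Second modification.* Return to the original representation, with arbitrary signs $\beta_j$. Choose $\alpha_i\in[-1,1]$ for the inner indices. On $\mathcal E$, add $(1-\rho)\vartheta\alpha_i$ to the conditional mean of $\sigma_i$.

The mean of the inner block does not change, since $\vartheta$ is independent of the grid and of the order among inner indices. The outer block does not change either. On $\mathcal E$, an inner $i$ is above an outer $j$ exactly when $j$ lies in the cell of $\log2$ and $\vartheta=\beta_j$. Hence

$$S^0+\tfrac12(1-\rho)\,E(\alpha,\beta)\in\mathcal T_r.\tag{3.6}$$

Here $E(\alpha,\beta)$ is the symmetric matrix with inner–outer entries $\alpha_i\beta_j\pi_j$ and zero diagonal blocks. By convexity, (3.6) also holds for $\beta_j\in[-1,1]$.

We now decompose $\Delta^{[1]}(t)$. Its outer block vanishes, and its inner block is $b_LT$ with $\|T\|_{\mathcal T}\le1$. Its inner–outer entries are

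$$-\frac{\Delta(t_i)}{t_j-t_i}=Lb_L\sum_{m\ge0}2^{-m}\alpha_i^{(m)}\beta_j^{(m)}\pi_j,$$

where

$$\alpha_i^{(m)}=-\frac{\Delta(t_i)}{Lb_L}\Big(\frac{t_i}L\Big)^m,\qquad\beta_j^{(m)}=\frac1{t_j\pi_j}\Big(\frac{2L}{t_j}\Big)^m.$$

These numbers lie in $[-1,1]$, because $\Delta(t_i)=0$ for $|t_i|>L$, and $|t_j|\pi_j\ge1$ for $|t_j|\ge2$.

Thus $\Delta^{[1]}(t)$ is a nonnegative combination of the increments in (3.5) and (3.6), with total weight

$$\frac{2b_L}{\pi_0(1-\rho)}+\frac{4Lb_L}{1-\rho}\le\frac{7Lb_L}{1-\rho}=1.$$

Since $\mathcal T_r$ is closed and convex, it contains $S^0+\Delta^{[1]}(t)$. □

**Theorem 3.2** *Let $L\ge1$ and $r\ge2$. Consider $\phi=\phi_0+\Delta/2$, where $\phi_0$ is the CHKS function and $\Delta\in C^1$ is supported in $[-L,L]$.*

*(a) If $\|\Delta'\|_\infty\le b_L/C_r$, then $\phi$ is a kernel, and it is consistent on every symmetric cone whose irreducible factors have rank at most $r$.*

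*(b) If $3/\sqrt{2N_r}<\varepsilon<1$, then some $C^\infty$ function $\Delta$ with $\|\Delta'\|_\infty\le\varepsilon$ gives a kernel that is consistent on no irreducible cone of rank at least $r$.*

*(c) Some $C^\infty$ function $\Delta$ gives a nonconvex kernel that is consistent on every symmetric cone.*

**Proof:** (a) Combine Lemmas 3.4, 3.5 and 3.1(b).

(b) The hypothesis forces $N_r\ge5$. Apply Lemma 3.3 with $t_0=0$, $\delta=1$, $N=N_r$ and $3/\sqrt{2N}<a<\varepsilon$. It gives $\mathcal V(\Psi'(z))>\sqrt{2N}$. Lemmas 3.2 and 3.1(a) then exclude consistency.

(c) We use the classical Fourier representation of divided differences. Suppose that $\Delta'(s)=\int e^{\mathrm i\xi s}a(\xi)\,d\xi$ with $a\in L^1$. Then

$$\Delta^{[1]}(t)_{ij}=\int_0^1\!\!\int|a(\xi)|\cos\big(\xi ut_i+\xi(1-u)t_j+\arg a(\xi)\big)\,d\xi\,du.$$

The cosine is a sum of two products $\alpha_i\beta_j$ with factors in $[-1,1]$. The symmetric part of $\alpha\beta^T$ is $vv^T-ww^T$, where $v=(\alpha+\beta)/2$ and $w=(\alpha-\beta)/2$. Lemma 2.2 therefore gives $\|\Delta^{[1]}(t)\|_{\mathcal T}\le24\|a\|_{L^1}$, whatever the order $r$.

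Take $\Delta(s)=\eta k^{-1}\chi(s)\sin ks$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to one near zero. For $k\ge1$, we have $\|a\|_{L^1}\le C_\chi\eta$, with $C_\chi$ independent of $k$. Choose $\eta=b_L/(24C_\chi)$. Lemmas 3.5 and 3.1(b) give consistency in all ranks. Near zero, $\psi''(s)=\psi_0''(s)-\eta k\sin ks$, which takes negative values when $k$ is large. □

**Corollary 3.1** *There is an absolute constant $C$ with the following property. For every $r\ge2$, some $C^\infty$ kernel is consistent on all symmetric cones of rank at most $r$ and on no irreducible cone of rank at least $r^C$.*

**Proof:** Put $L=1$ and $\varepsilon=b_1/C_r$. The least $N$ with $3/\sqrt{2N}<\varepsilon$ is $O(\log r)$. Take the kernel from Theorem 3.2(b) for rank $2^N$, and apply Theorem 3.2(a). □

## 4 Algorithm and convergence analysis

Let $X=\{x:g(x)\le0,\ h(x)=0\}$, with $g$ and $h$ continuously differentiable. We need the following part of the hypotheses of [21].

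**Assumption 1.** The gradients of the components of $h$ and of the active components of $g$ are linearly independent at every point of $X$. The operator $G_y'(x,y)^*H_y'(x,y)$ is positive definite at every feasible point of (1.1).

After eliminating the slack variables of [21], the smoothed problem is

$$\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad G=\mu\Phi\big((G-H)/\mu\big).\tag{4.1}$$

For an operator $V$ on $J$, consider the following system in the multipliers $(\xi,\zeta,\tau)$:

$$\begin{gathered}\nabla f+\nabla H\,V\xi+\nabla G\,(I-V)\xi+(\nabla g\,\zeta+\nabla h\,\tau,\ 0)=0,\\ \zeta\ge0,\qquad g(x)^T\zeta=0.\end{gathered}\tag{4.2}$$

A feasible point of (4.1) is a KKT point if (4.2) is solvable with $V=\Phi'((G-H)/\mu)$. A feasible point of (1.1) is *C-stationary*, in the sense of [21], if (4.2) is solvable with some $V\in\partial P_K(G-H)$.

**Algorithm 1** ([21], with an arbitrary kernel and no stopping test)

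*Step 1.* Fix a kernel $\phi$ and positive numbers $\mu_k\to0$.

*Step 2.* For $k=1,2,\dots$, compute a KKT point $(x_k,y_k)$ of (4.1) with $\mu=\mu_k$.

The proof of the next theorem is the argument of [21]. We include it to show that convexity enters only through consistency.

**Theorem 4.1** *Let Assumption 1 hold, and let $\phi$ be consistent on $K$. Then every accumulation point of Algorithm 1 is C-stationary. In particular, this holds for the kernels and cones in Theorem 3.2(a) and (c).*

**Proof:** Pass to a convergent subsequence. Its limit is feasible, because $\mu\Phi(\cdot/\mu)\to P_K$ uniformly. By consistency, we may assume that the operators $V_k$ in (4.2) tend to some $V\in\partial P_K(G-H)$. This operator is symmetric, and $0\preceq V\preceq I$.

If the multipliers are unbounded, normalization gives a nonzero solution of (4.2) without the term $\nabla f$. Its $y$ component is

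$$H_y'^*V\xi+G_y'^*(I-V)\xi=0.$$

By Assumption 1, $G_y'$ is invertible. Taking the inner product with $q=(G_y')^{-1}V\xi$ gives

$$\langle H_y'q,G_y'q\rangle+\langle V\xi,(I-V)\xi\rangle=0.$$

The second term is nonnegative, so $q=0$. Hence $V\xi=0$, and then $\xi=0$. Linear independence gives $(\zeta,\tau)=0$, a contradiction. The multipliers are therefore bounded, and we can pass to the limit in (4.2). □

For second-order cones, Theorem 4.1 has a converse.

**Theorem 4.2** *Let $K$ be a product of second-order cones, at least one of which has dimension three or more. For a kernel $\phi$, the following are equivalent.*

*(a) For all $s\ne t$,*

$$0\le\phi'(s)+\phi'(t)-\frac{\phi(s)-\phi(t)}{s-t}\le1.\tag{4.3}$$

*(b) The kernel $\phi$ is consistent on $K$.*

*(c) For every problem (1.1) over $K$ satisfying Assumption 1, all accumulation points of Algorithm 1 are C-stationary.*

*If (a) fails, then (c) fails for a problem in which $f,H,G$ are linear and $X$ is a ball.*

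**Proof:** In the coordinates $(S_{11},S_{22},S_{12})$, the threshold matrices of order two are the vertices of $[-1,1]^3$ other than $\pm(1,1,-1)$. Hence

$$\mathcal T_2=\{S:\ |S_{ij}|\le1,\ |S_{11}+S_{22}-S_{12}|\le1\}.$$

Condition (4.3) says exactly that $\psi^{[1]}(s,t)\in\mathcal T_2$, and this inclusion is automatic for $s=t$. So (a) implies (b) by Lemma 3.1, and (b) implies (c) by Theorem 4.1.

Suppose that (a) fails at $s,t$, and put $S=\psi^{[1]}(s,t)$. In a simple summand of rank two, choose a frame $(c_1,c_2)$ and an element $q\in J_{12}$ with $\|q\|^2=2$. Put

$$\begin{gathered}z=sc_1+tc_2,\qquad A=c_1+c_2+q/\sqrt2,\\ B=c_1+c_2-q/\sqrt2,\qquad D=\Psi'(z)A.\end{gathered}$$

Then $|\langle B,D\rangle|=|S_{11}+S_{22}-S_{12}|>1$.

In any frame $c'$ of this summand, we can write $q=u(c_1'-c_2')+q'$, where $q'$ is off-diagonal and $\|q'\|^2=2(1-u^2)$. For $T\in\mathcal T_2$,

$$\langle B,T[c']A\rangle=(1-u^2)(T_{11}+T_{22}-T_{12})+u^2\,\frac{T_{11}+T_{22}}2\in[-1,1].$$

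The elements of $\mathcal D$ act on each summand separately. By Lemma 2.1(b), it follows that $D\ne WA$ for every $W\in\mathcal D$.

Identify $\mathbb R^n$ with $J$, and consider

$$\begin{array}{ll}\min&\langle A,2y-x\rangle-\langle D,x\rangle\\ \text{s.t.}&\|x\|^2\le1,\\&y-x\in K,\quad y\in K,\quad\langle y-x,y\rangle=0.\end{array}$$

Here $H=y-x$ and $G=y$, so Assumption 1 holds. For $\|x\|<1$, system (4.2) reduces to $\xi=-2A$ and $D=(2V-I)A$.

Thus $(\mu z,\mu\Phi(z))$ is a KKT point of (4.1) for all small $\mu>0$. These points tend to the origin. The origin is not C-stationary, since $D\ne WA$ for all $W\in\mathcal D$. □

The support restriction in Theorem 3.2(a) cannot be dropped. Given $\varepsilon\in(0,\frac12)$, choose $s$ with $\phi_0'(s)<\varepsilon/4$, and take $t>s$ very close to $s$. Add to $\phi_0'$ a smooth nonnegative bump supported in $(s,t)$, with height at most $\varepsilon$ and mean $\varepsilon/2$. Subtract its small total mass smoothly over $(t,t+1)$. The resulting kernel violates (4.3), although $\|\phi'-\phi_0'\|_\infty\le\varepsilon$.

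## 5 Conclusion

Convexity of the smoothing function is not necessary for the convergence theorem of Yan and Fukushima, but it cannot simply be omitted. On nonpolyhedral products of second-order cones, inequality (4.3) is its exact replacement.

On irreducible cones of rank $r$, omitting convexity enlarges the required Clarke Jacobian at the origin by a factor of order $\sqrt{\log r}$. No finite rank suffices to test whether a kernel is consistent on all symmetric cones. We have not characterized the kernels for which the convergence theorem itself holds in ranks above two, and our counterexample does not address the other notions of C-stationarity used in [7, 10, 17].

## References

[1] M. Caspers, S. Montgomery-Smith, D. Potapov and F. Sukochev, *The best constants for operator Lipschitz functions on Schatten classes*, J. Funct. Anal., 267 (2014), pp. 3557–3579.

[2] C. Chen and O. L. Mangasarian, *Smoothing methods for convex inequalities and linear complementarity problems*, Math. Program., 71 (1995), pp. 51–69.

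[3] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[4] X. Chen, L. Qi and D. Sun, *Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities*, Math. Comp., 67 (1998), pp. 519–540.

[5] D. J. Daley, *Stochastically monotone Markov chains*, Z. Wahrsch. Verw. Gebiete, 10 (1968), pp. 305–317.

[6] E. B. Davies, *Lipschitz continuity of functions of operators in the Schatten classes*, J. London Math. Soc., 37 (1988), pp. 148–157.

[7] C. Ding, D. Sun and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Math. Program., 147 (2014), pp. 539–579.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[9] S. Hayashi, N. Yamashita and M. Fukushima, *A combined smoothing and regularization method for monotone second-order cone complementarity problems*, SIAM J. Optim., 15 (2005), pp. 593–615.

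[10] W. Hou, Y. Peng and C. Ding, *An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications*, arXiv:2611.14885, 2026.

[11] L. Kong, J. Sun and N. Xiu, *A regularized smoothing Newton method for symmetric cone complementarity problems*, SIAM J. Optim., 19 (2008), pp. 1028–1047.

[12] L. Kong, L. Tunçel and N. Xiu, *Clarke generalized Jacobian of the projection onto symmetric cones*, Set-Valued Var. Anal., 17 (2009), pp. 135–151.

[13] N. V. R. Mahadev and U. N. Peled, *Threshold Graphs and Related Topics*, North-Holland, Amsterdam, 1995.

[14] J. Malick and H. S. Sendov, *Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices*, Set-Valued Anal., 14 (2006), pp. 273–293.

[15] D. Potapov and F. Sukochev, *Operator-Lipschitz functions in Schatten–von Neumann classes*, Acta Math., 207 (2011), pp. 375–389.

[16] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, Advances in Neural Information Processing Systems 20, 2007.

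[17] D. O. Santos, C. M. Costa, E. H. M. Krulikovski and M. Geremia, *Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints*, arXiv:2606.08424, 2026.

[18] R. Seidel and C. R. Aragon, *Randomized search trees*, Algorithmica, 16 (1996), pp. 464–497.

[19] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

[20] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., 33 (2008), pp. 421–445.

[21] T. Yan and M. Fukushima, *Smoothing method for mathematical programs with symmetric cone complementarity constraints*, Technical Report 2009-017, Department of Applied Mathematics and Physics, Kyoto University, 2009.
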